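\documentclass[aps,pra,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\scalar}[2]{\langle #1|#2\rangle}

\begin{document}

\title{Sharp asymptotic entropic uncertainty relations for any number of random bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
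We study the minimum, over all states, of the sum of the Shannon entropies of $L$ measurements performed in independent Haar random bases of $\C^N$. We determine the asymptotic gap between this minimum and the mean value of the sum at a basis vector, as $N\to\infty$ and uniformly in $L\ge2$. Earlier results either had an error of order $L$ or required $L$ to be fixed. The formula known for fixed $L$ turns out to hold up to $L\simeq0.378\ln^2N$ and no further. From $L\simeq9.719\ln^2N$ on, the minimal average entropy lies $(E_*+o(1))/\sqrt L$ below the mean entropy of a random state, where $E_*\simeq1.401$. A single variational formula covers these two ranges and the one between them.

As a tool we find the ground state energy of a spin glass on the complex sphere, by showing that it agrees with that of the corresponding real model.
\end{abstract}

\maketitle

\section{Introduction}

An entropic uncertainty relation says that the outcomes of several quantum measurements cannot all be predictable, whatever the state of the system. For two bases of a finite dimensional space the basic inequalities are due to Deutsch \cite{De83} and to Maassen and Uffink \cite{MU88}. Later developments are surveyed in \cite{WW10,CBTW17}. For more than two bases, strong relations were first obtained by choosing the bases at random \cite{HLSW04}. Metric versions of these relations, with applications to information locking, were given in \cite{FHS13,Ad17}.

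Let $D_{N,L}$ be the smallest possible sum of the entropies of $L$ measurements in independent Haar random bases of $\C^N$. Adamczak, Lata{\l}a, Pucha{\l}a and \.Zyczkowski \cite{ALPZ} proved that $D_{N,L}\ge(L-1)\ln N-CL$ with high probability, uniformly in $L$, and thereby answered a question of Wehner and Winter. Recently Adamczak, Bednorz, Bednorz and Godlewski \cite{ABBG} showed that for \emph{fixed} $L$
\begin{equation}\label{eq:few}
D_{N,L}=(L-1)\Big(h_N-\frac{\pi^2/6-1+o(1)}{\ln N}\Big),\qquad h_N=\sum_{j=2}^N\frac1j .
\end{equation}
Thus one result covers every $L$ with an error of order $L$, while the other is sharp but does not let $L$ grow with the dimension.

We prove a sharp relation which holds uniformly in $L\ge2$ as $N\to\infty$, see Theorem~\ref{th:main} in Section~\ref{sec:main}. It exhibits two transitions, both on the scale $L\sim\ln^2N$. Formula \eqref{eq:few} remains true for $L-1\le\lambda_1\ln^2N$, where $\lambda_1=(\pi^2/6+1)^{-1}\simeq0.378$. For $L-1\ge\lambda_2\ln^2N$, where $\lambda_2\simeq9.719$, it is replaced by
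\begin{equation}\label{eq:many}
D_{N,L}=Lh_N-(E_*+o(1))\sqrt L,\qquad E_*\simeq1.401,
\end{equation}
with no upper restriction on $L$. Both thresholds are exact, and between them the answer is given by a variational formula. It follows in particular that the relation of \cite{ALPZ} holds uniformly in $L$ precisely when $C>1-\gamma$, where $\gamma$ is the Euler constant.

The transitions come from a competition between two ways of lowering the entropy. Putting weight $a$ on a basis vector saves about $a\ln N$. Adapting the remaining weight to all the bases at once saves an amount of order $\sqrt L$. When $L\ll\ln^2N$ the second effect is a small perturbation. Here we follow the outline of \cite{ABBG}, and the new point is that the nonlinear terms are of order $\sqrt L$ rather than $L$. For larger $L$ a local expansion no longer suffices. We then compare the sum of entropies with a Gaussian field, by integration by parts on the unitary group, and compute the maximum of this field using the theory of spin glasses.

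Section~\ref{sec:known} recalls the known relations and some standard tools. The Gaussian field and the variational formula are described in Section~\ref{sec:gauss}. The main theorem is stated in Section~\ref{sec:main}, and its two cases are proved in Sections~\ref{sec:few} and~\ref{sec:many}. Section~\ref{sec:end} contains final remarks. The auxiliary results are proved in the Appendices.

\section{Entropic uncertainty relations for random bases}\label{sec:known}

Throughout, $U_1,\dots,U_L$ are independent matrices distributed according to the Haar measure on $U(N)$, with $N\ge3$, and $S$ is the unit sphere of $\C^N$. The letters $C,c$ denote positive constants, universal unless stated otherwise, whose values may change from line to line. We abbreviate $\ell=\ln N$.

Measuring a state $\psi\in S$ in the basis of columns of $U_i$ gives the probabilities $p^{(\psi,i)}_j=|(U_i^\dag\psi)_j|^2$. With $H(p)=-\sum_jp_j\ln p_j$ we set
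\[
D_{N,L}=\min_{\psi\in S}\sum_{i=1}^LH(p^{(\psi,i)}).
\]
By concavity of $H$, allowing mixed states does not change the minimum. For a fixed $\psi$ each entropy has mean $h_N=\ln N-(1-\gamma)+O(1/N)$ \cite{Jones}. At a column of $U_1$ the sum therefore has mean $(L-1)h_N$.

For a set $I$ of columns of the matrix $(U_1,\dots,U_L)$, let $U_I$ be the $N\times|I|$ matrix formed by these columns.

\begin{theorem}[{\cite[Theorem 16 and Lemma 17]{ALPZ}}]\label{th:ALPZ}
With probability tending to one as $N\to\infty$, uniformly in $L\ge2$,
\begin{equation}\label{eq:ALPZ}
\frac1LD_{N,L}\ge\frac{L-1}{L}\ln N-C
\end{equation}
and
\begin{equation}\label{eq:submatrix}
\max_{|I|=k}\|U_I\|\le1+\sqrt{C\frac kN\ln\frac{eNL}{k}}\qquad\text{for }1\le k\le NL .
\end{equation}
\end{theorem}

\begin{theorem}[{\cite[Theorem 2.1]{ABBG}}]\label{th:ABBG}
For every fixed $L\ge2$, formula \eqref{eq:few} holds with a term $o(1)$ all of whose moments tend to zero.
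\end{theorem}

Of these statements our proofs use only \eqref{eq:submatrix}. We also need three standard facts. First, for $0<\delta\le1$ the unit sphere of $\C^k$ has a $\delta$-net with at most $(3/\delta)^{2k}$ points.

Second, let $Z$ be a function of independent Haar unitaries of sizes at least $N/2$, which is $A$-Lipschitz for the Euclidean sum of the Hilbert--Schmidt distances. Then by \cite{MM13}
\begin{equation}\label{eq:conc}
\E e^{s(Z-\E Z)}\le e^{Cs^2A^2/N}\qquad(s\in\R),
\end{equation}
so that for $n$ such functions
\begin{equation}\label{eq:max}
\E\max_{m\le n}|Z_m-\E Z_m|\le CA\sqrt{\ln(2n)/N}.
\end{equation}
By Gaussian concentration, the same bounds hold for maxima of Gaussian fields with arbitrary means and variances at most $A^2/N$.

Third, let $Z$ be a continuous random field on the unit sphere of a subspace of $\C^N$, with $\E e^{s(Z(\psi)-Z(\psi'))}\le\exp(s^2A^2\|\psi-\psi'\|/N)$ for all $s\in\R$. Dudley's entropy bound \cite[Chapter 11]{LT91} gives, for $0<\delta\le2$,
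\begin{equation}\label{eq:dudley}
\E\max_{\|\psi-\psi'\|\le\delta}|Z(\psi)-Z(\psi')|\le CA\sqrt{\delta\ln(6/\delta)}\le CA\delta^{1/3}.
\end{equation}
Chaining was applied to uncertainty relations for random bases in \cite{Ad17}.

\section{Maxima of Gaussian fields on the complex sphere}\label{sec:gauss}

The fluctuations of the entropy are governed by the function
\[
\xi(q)=\frac12\sum_{k\ge2}\frac{q^{2k}}{k^2(k-1)^2},\qquad
\xi(1)=\frac{\pi^2}6-\frac32,\quad \xi'(1)=\frac{\pi^2}6-1=:\sigma^2,\quad \xi''(1)=\frac{\pi^2}6+1 .
\]
Let $G$ be the centered Gaussian field on $S$ with
\[
\E\,G(\psi)G(\psi')=\frac2N\,\xi(|\scalar{\psi}{\psi'}|).
\]
For $a\in[0,1]$ let $\cU_a$ be the set of positive, continuous, concave and non-increasing functions on $[a,1]$. Define
\begin{equation}\label{eq:E}
\cQ_a(u)=\xi'(a)u(a)+\int_a^1\Big(\xi''(q)u(q)+\frac1{u(q)}\Big)dq,\qquad
\cE(a)=\inf_{u\in\cU_a}\cQ_a(u).
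\end{equation}
This is a zero temperature form of the Crisanti--Sommers functional \cite{CS92,ChS17,JT17}. Rescaling $[a,1]$ to $[0,1]$ and dividing $u$ by $1-a$ gives
\begin{equation}\label{eq:Erescaled}
\cE(a)=\inf_{u\in\cU_0}\Big\{(1-a)\xi'(a)u(0)+\int_0^1\Big((1-a)^2\xi''(a+(1-a)q)\,u(q)+\frac1{u(q)}\Big)dq\Big\}.
\end{equation}
For $a=1$ both sides vanish. Hence $\cE$ is upper semicontinuous, and the maxima over $a$ below are attained.

\begin{theorem}\label{th:gauss}
For every $\mu\ge0$,
\[
\lim_{N\to\infty}\E\max_{\psi\in S}\big(G(\psi)+\mu|\psi_1|^2\big)=M(\mu):=\max_{0\le a\le1}\big(\cE(a)+\mu a\big).
\]
\end{theorem}

On the real sphere the corresponding formula follows from \cite{ChS17,JT17}. The additional work here is to show that the imaginary parts of the overlaps play no role.

Our uncertainty relation involves the function
\begin{equation}\label{eq:Phi}
\Phi(\tau)=\max_{0\le a\le1}\big(\tau\cE(a)-(1-a)\big)=\tau M(1/\tau)-1,\qquad\tau>0 .
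\end{equation}
It is explicit outside a bounded interval. Let $\theta\in(0,1)$ solve
\begin{equation}\label{eq:theta}
\frac{1-\theta}{\theta^2}\Big(\ln\frac1{1-\theta}-\theta\Big)=\frac{\xi(1)}{\xi'(1)}=\frac{\pi^2-9}{\pi^2-6}.
\end{equation}
The left-hand side equals $\frac12-\sum_{n\ge1}\frac{\theta^n}{(n+1)(n+2)}$ and decreases from $\frac12$ to $0$, so there is exactly one solution, $\theta\simeq0.8405$. Put
\[
\lambda_1=\frac1{\xi''(1)}\simeq0.378,\qquad
\lambda_2=\frac1{\sigma^2(1-\theta)}\simeq9.719,\qquad
E_*=\frac{2}{\theta\sqrt{\lambda_2}}\ln\frac1{1-\theta}\simeq1.401 .
\]

\begin{proposition}\label{prop:Phi}
For every $\tau>0$:
\begin{itemize}
\item[(i)] $\Phi(\tau)\le\sigma^2\tau^2$, with equality if and only if $\tau^2\le\lambda_1$;
\item[(ii)] $\Phi(\tau)\ge E_*\tau-1$, with equality if and only if $\tau^2\ge\lambda_2$;
\item[(iii)] $\Phi(\tau)\ge c\min(\tau,\tau^2)$.
\end{itemize}
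\end{proposition}

Theorem~\ref{th:gauss} is proved in Appendix~\ref{app:gauss} and Proposition~\ref{prop:Phi} in Appendix~\ref{app:Phi}.

\section{Asymptotic relations uniform in the number of measurements}\label{sec:main}

The following theorem is our main result.

\begin{theorem}\label{th:main}
Let $\tau=\sqrt{L-1}/\ln N$. As $N\to\infty$,
\begin{equation}\label{eq:main}
\E D_{N,L}=(L-1)h_N-(1+o(1))\,\Phi(\tau)\ln N,
\end{equation}
uniformly in $L\ge2$. Moreover, for all $N\ge3$, $L\ge2$ and $\ve>0$,
\begin{equation}\label{eq:mainconc}
\p\big(|D_{N,L}-\E D_{N,L}|\ge\ve\,\Phi(\tau)\ln N\big)\le2\exp\big(-c\ve^2N/\ln^4N\big).
\end{equation}
\end{theorem}

Inserting Proposition~\ref{prop:Phi} we obtain the explicit formulas announced in the Introduction. The case of fixed $L$ is Theorem~\ref{th:ABBG}.

\begin{corollary}
Formula \eqref{eq:few} holds for $1\le L-1\le\lambda_1\ln^2N$, and formula \eqref{eq:many} holds for $L-1\ge\lambda_2\ln^2N$. In both cases every moment of the term $o(1)$ tends to zero as $N\to\infty$, uniformly in the stated range. If $L/\ln^2N\to\lambda\in(0,\infty)$, then \eqref{eq:few} fails for $\lambda>\lambda_1$ and \eqref{eq:many} fails for $\lambda<\lambda_2$.
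\end{corollary}

\begin{corollary}
Inequality \eqref{eq:ALPZ} holds with probability tending to one, uniformly in $L\ge2$, if and only if $C>1-\gamma$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}, with probability tending to one,
\[
\frac{L-1}{L}\ln N-\frac{D_{N,L}}L=1-\gamma+\frac{(1+o(1))\,\ell\,\Phi(\tau)-(1-\gamma)}{L}+O(1/N).
\]
The fraction on the right is at most $(\sigma^2+o(1))/\ell$ for every $L$. For $L=\lceil\ell^{3/2}\rceil$ it equals $(\sigma^2+o(1))/\ell$.
\end{proof}

We now prepare the proof of the theorem. For a function $f$ on $[0,\infty)$, for $z\in\C^N$ and for $\psi\in S$ put
\[
F_f(z)=\frac1N\sum_{j=1}^Nf(N|z_j|^2),\qquad m_f=\E F_f(\omega),\qquad
X_f(\psi)=\sum_{i=1}^L\big(F_f(U_i^\dag\psi)-m_f\big),
\]
where $\omega$ is uniform on $S$. Adding an affine function to $f$ does not change $X_f$. The gradient of $F_f$, for the real inner product $\re\scalar{\cdot}{\cdot}$, has coordinates $2f'(N|z_j|^2)z_j$. For $\varphi(x)=x\ln x$ we have $m_\varphi=\ell-h_N$ and
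\begin{equation}\label{eq:DX}
(L-1)h_N-D_{N,L}=\max_SX_\varphi-h_N .
\end{equation}

For $K\ge1$ let $\varphi_K$ be equal to $\varphi$ on $[0,K]$ and to its tangent line at $K$ on $[K,\infty)$. Let $\tilde\varphi_K$ be obtained from $\varphi_K$ by using also the tangent line at $1/K$ on $[0,1/K]$. The density of $N|\omega_1|^2$ is $(1-1/N)(1-x/N)_+^{N-2}\le e^{2-x}$, and $0\le\varphi(x)-\varphi_K(x)\le(x-K)_+^2$. Therefore
\begin{equation}\label{eq:means}
0\le m_\varphi-m_{\varphi_K}\le Ce^{-K}.
\end{equation}
The function $\varphi-\varphi_K$ is convex and vanishes at zero. For $K\le x\le N$ it is thus at most $\ell_Kx$, where $\ell_K=\ell-\ln K-1+K/N$. It follows that for $1\le K\le R$,
\begin{equation}\label{eq:sandwich}
X_{\varphi_R}(\psi)-CLe^{-R}\le X_\varphi(\psi)\le X_{\varphi_R}(\psi)+\ell_K\sum_{i,j}p^{(\psi,i)}_j\,\mathbf 1\{Np^{(\psi,i)}_j>R\}.
\end{equation}
The next lemma, proved in Appendix~\ref{app:lemmas}, allows us to change the level of truncation.

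\begin{lemma}\label{le:trunc}
For $L\ge2$ and $1\le K\le R$,
\begin{align}
\E\max_S|X_{\varphi_R}-X_{\varphi_K}|&\le C\big(\sqrt L\,e^{-K/12}+\ln L\,\ln(2R)\big),\label{eq:trunc1}\\
\E\max_S|X_{\varphi_K}-X_{\tilde\varphi_K}|&\le C\big(\sqrt L\,K^{-1/6}+\ln^2L\big).\label{eq:trunc2}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $x\varphi'(x)^2\le C(1+x\ell^2)$ on $[0,N]$, the function $F_\varphi$ is $C\ell$-Lipschitz on the unit ball. So $D_{N,L}$ is a $C\ell\sqrt L$-Lipschitz function of the matrices. By Proposition~\ref{prop:Phi}(iii) we have $\Phi(\tau)^2/L\ge c\ell^{-4}$, and \eqref{eq:mainconc} follows from \eqref{eq:conc}.

To prove \eqref{eq:main} uniformly in $L$, it is enough to treat sequences $(N,L)$ with $N\to\infty$ along which $\tau$ converges in $[0,\infty]$. We show in Sections~\ref{sec:few} and~\ref{sec:many} that
\begin{align}
\E\max_SX_\varphi&=h_N+(\sigma^2+o(1))\,\ell\tau^2&&\text{if }\tau\to0,\label{eq:caseI}\\
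\E\max_SX_\varphi&=(M(\mu)+o(1))\sqrt L&&\text{if }1/\tau\to\mu\in[0,\infty).\label{eq:caseII}
\end{align}
In the first case \eqref{eq:main} follows from \eqref{eq:DX} and Proposition~\ref{prop:Phi}(i). In the second case $L\to\infty$. Since $M$ is $1$-Lipschitz, both $\E\max X_\varphi-h_N$ and $\ell\Phi(\tau)$ equal $(M(\mu)-\mu+o(1))\sqrt L$. Finally, $M(\mu)-\mu=\lim\Phi(\tau)/\tau>0$ by Proposition~\ref{prop:Phi}(iii).
\end{proof}

\section{Few measurements}\label{sec:few}

In this section we prove \eqref{eq:caseI}. Two ideas are taken from \cite{ABBG}. One is to rotate a basis vector slightly in the direction of the gradient of the other entropies. The other is to take a union bound over the large coordinates and then condition on them.

It is convenient to work with $\chi(x)=(1+\ln K)x-\varphi_K(x)$, where $K\ge10$. This function is concave and non-decreasing, with $\chi(0)=0$ and $\chi'(x)=\ln_+(K/x)$. Moreover $X_{\varphi_K}=-X_\chi$, and $F_\chi$ is $C\ln K$-Lipschitz on the unit ball. The following lemma is proved in Appendix~\ref{app:lemmas}.

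\begin{lemma}\label{le:local}
Let $V,V_1,\dots,V_n$ be subspaces of $\C^N$ with $N/2\le\dim V\le\dim V_i$, and let $W_i\colon V\to V_i$ be independent uniformly distributed isometries. Fix $z_1,\dots,z_n\in\C^N$ and $0<\rho\le1$, and let $b_i$ be the orthogonal projection of $\nabla F_\chi(z_i)$ onto $V_i$. Put $Y(y)=-\sum_iF_\chi(z_i+\rho W_iy)$. Then for any $y_0\in S\cap V$,
\[
\bigg|\,\E\max_{y\in S\cap V}Y(y)-\E Y(y_0)-\rho\,\E\Big\|\sum_iW_i^\dag b_i\Big\|\,\bigg|\le C\sqrt n\,\rho^2\ln(K/\rho).
\]
\end{lemma}

\begin{proof}[Proof of \eqref{eq:caseI}]
We may assume $L\le\ell^2$. Call a term \emph{negligible} if it is $o(\ell\tau^2)$. Since $\ell\tau^2\ge1/\ell$, every term $O(\ell^{-2})$ is negligible. Set
\[
R=\ell^{12},\qquad K=\min(R,\tau^{-48})\to\infty .
\]
If $K<R$, then $\ell\tau^2>\sqrt\ell$, and \eqref{eq:trunc1} shows that $\E\max|X_{\varphi_R}+X_\chi|$ is negligible. If $K=R$, this quantity is zero. In both cases $e^{-K}$ is negligible, so by \eqref{eq:means}
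\begin{equation}\label{eq:lK}
\ell_K+m_\chi=\ell-m_{\varphi_K}+K/N=h_N+o(\ell\tau^2).
\end{equation}
Uniformly in $0<\rho\le1$, the error in Lemma~\ref{le:local} satisfies
\begin{equation}\label{eq:err}
\sqrt L\,\rho^2\ln(K/\rho)\le C\ell\tau\ln(1/\tau)\,(\rho^2+\tau^2)=o(\ell)\,(\rho^2+\tau^2).
\end{equation}

For $z\ne0$ let $\Sigma(z)$ be the length of the component of $\nabla F_\chi(z)$ orthogonal to $z$, and put $\Sigma(0)=0$. Then
\begin{equation}\label{eq:var}
\Sigma(z)^2=4\|z\|^2\operatorname{Var}_j\big(\ln\min(N|z_j|^2,K)\big)\le4\|z\|^2F_\upsilon(z/\|z\|),\qquad\upsilon(x)=x(\ln x-1+\gamma)^2,
\end{equation}
where $j$ is drawn with probability $|z_j|^2/\|z\|^2$. The inequality holds because truncation does not increase the variance. The function $F_\upsilon$ is $C\ell^2$-Lipschitz on the unit ball. Under the density $xe^{-x}$ the variable $\ln x$ has mean $1-\gamma$ and variance $\sigma^2$, so $m_\upsilon\to\sigma^2$.

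\emph{Lower bound.} By invariance assume $U_1=\mathrm{Id}$, and let $e$ be the first basis vector. Take $\rho=\sigma\tau$ and consider $\psi=\sqrt{1-\rho^2}\,e+\rho y$ with $y\in S\cap e^\perp$. Since $\rho\ge\sigma/\ell$,
\[
H(p^{(\psi,1)})\le\rho^2\ell+\rho^2(1-\ln\rho^2)=(1+o(1))\rho^2\ell .
\]
For $i\ge2$ condition on $z_i=\sqrt{1-\rho^2}\,U_i^\dag e$. We apply Lemma~\ref{le:local} with $V=e^\perp$, $V_i=z_i^\perp$ and $W_i$ the restriction of $U_i^\dag$ to $V$.

The lengths $\|b_i\|=\Sigma(z_i)$ are identically distributed. They tend to $2\sigma$ in probability, by the identity in \eqref{eq:var} and the law of large numbers, since $U_i^\dag e$ has the law of a normalized Gaussian vector. Conditionally, the vectors $W_i^\dag b_i$ have independent uniform directions in $V$. The cross terms in $\|\sum_iW_i^\dag b_i\|^2$ therefore have total expected modulus $O(L^2\ln^2K/\sqrt N)$, and
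\[
\E\Big\|\sum_{i\ge2}W_i^\dag b_i\Big\|\ge(2\sigma-o(1))\sqrt{L-1}=(2\sigma-o(1))\,\ell\tau .
\]
The unconditional mean of $Y(y_0)$ is $-(L-1)m_\chi$. Apply the left inequality in \eqref{eq:sandwich}, and the comparison of $X_{\varphi_R}$ with $-X_\chi$, to the matrices $U_2,\dots,U_L$. Together with \eqref{eq:err} this gives
\[
\E\max X_\varphi\ge h_N-\rho^2\ell+2\sigma\rho\,\ell\tau-o(\ell\tau^2)=h_N+(\sigma^2-o(1))\,\ell\tau^2 .
\]

\emph{Upper bound, step 1: fixing the large coordinates.} For a family $\mathbf e=(e_1,\dots,e_L)$ of unit vectors, let $Q_i$ be the projection onto $e_i^\perp$ and put
\[
Z(\mathbf e)=\max_{\psi\in S}\sum_{i=1}^L\Big(m_\chi-F_\chi(Q_iU_i^\dag\psi)+\ell_K|\scalar{e_i}{U_i^\dag\psi}|^2\Big).
\]
Given $\psi$, let $e_i$ be the normalized restriction of $U_i^\dag\psi$ to its $\lfloor N/R\rfloor$ largest coordinates. These include all $j$ with $Np_j^{(\psi,i)}>R$. Applying $Q_i$ sets them to zero, which cannot increase $F_\chi$. By \eqref{eq:sandwich},
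\[
\E\max X_\varphi\le\E\max_{\mathbf e}Z(\mathbf e)+o(\ell\tau^2),
\]
where every $e_i$ has at most $N/R$ non-zero coordinates.

Each summand in $Z$ is $C\ell$-Lipschitz in $e_i$ and in $U_i^\dag\psi$. Thus $Z$ is $C\ell^2$-Lipschitz in the matrices, and moving every $e_i$ by at most $\ell^{-5}$ changes it by $O(\ell^{-2})$. There is a net of this precision with log-cardinality at most $CL(N/R)\ln\ell\le CN\ell^{-10}\ln\ell$. So \eqref{eq:max} gives
\[
\E\max_{\mathbf e}Z(\mathbf e)\le\sup_{\mathbf e}\E Z(\mathbf e)+O(\ell^{-2}).
\]
From now on $\mathbf e$ is fixed, and all estimates are uniform in $\mathbf e$.

\emph{Step 2: conditioning.} Condition on the vectors $v_i=U_ie_i$, which are independent and uniform on $S$. The Gram--Schmidt procedure moves each $v_i$ by $O(\sqrt{L/N})$ on average. Multiply $U_i$ on the left by the plane rotation which performs this move. This changes $\E Z(\mathbf e)$ by $O(\ell^4/\sqrt N)$. We may therefore assume that $v_1,\dots,v_L$ are fixed and orthonormal, that $U_i^\dag v_i=e_i$, and that the restrictions $W_i\colon v_i^\perp\to e_i^\perp$ of $U_i^\dag$ are independent uniformly distributed isometries.

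Let $V=\{v_1,\dots,v_L\}^\perp$. Write $\psi=v+\rho y$, where $v=\sum_i\alpha_iv_i$, $y\in S\cap V$ and $\|\alpha\|^2+\rho^2=1$. The sum in the definition of $Z$ becomes
\begin{equation}\label{eq:reduced}
\ell_K\|\alpha\|^2+\sum_i\big(m_\chi-F_\chi(z_i+\rho W_iy)\big),\qquad z_i=W_i(v-\alpha_iv_i).
\end{equation}
The pairs $(\alpha,\rho)$ with $\rho>0$ contain an $\ell^{-5}$-net of log-cardinality $O(\ell^3)$. By \eqref{eq:max} again, up to a negligible term it suffices to bound the expected maximum of \eqref{eq:reduced} over $y$, for each fixed $(\alpha,\rho)$.

\emph{Step 3: the local estimate.} For a fixed $y$, the vector $z_i+\rho W_iy$ has the law of $(1-|\alpha_i|^2)^{1/2}\omega^{(i)}$, where $\omega^{(i)}$ is uniform on $S\cap e_i^\perp$. The vector $\omega^{(i)}$ can be coupled with a uniform vector on $S$ at mean distance $O(N^{-1/2})$. By concavity $\chi(tx)\ge t\chi(x)$ for $0\le t\le1$. Hence, by \eqref{eq:lK}, the mean of \eqref{eq:reduced} is at most
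\[
(\ell_K+m_\chi)\|\alpha\|^2+O(\ell^3/\sqrt N)=h_N(1-\rho^2)+o(\ell\tau^2).
\]
Now condition on the $z_i$ and apply Lemma~\ref{le:local} to the restrictions of the $W_i$ to $V$, with $V_i=\{e_i,z_i\}^\perp$. The vectors $W_i^\dag b_i$ are conditionally independent and centered, and $\|b_i\|\le\Sigma(z_i)$. Also $\sum_i\|z_i\|^2=(L-1)\|\alpha\|^2\le\ell^2\tau^2$. By \eqref{eq:var} and the same coupling,
\[
\E\Big\|\sum_iW_i^\dag b_i\Big\|^2\le\sum_i\E\,\Sigma(z_i)^2\le(4\sigma^2+o(1))\,\ell^2\tau^2 .
\]
In view of \eqref{eq:err}, the expected maximum of \eqref{eq:reduced} over $y$ is at most
\[
h_N-(1-o(1))\,\ell\rho^2+(2\sigma+o(1))\,\ell\tau\rho+o(\ell\tau^2)\le h_N+(\sigma^2+o(1))\,\ell\tau^2,
\]
uniformly in $(\alpha,\rho)$. This proves \eqref{eq:caseI}.
\end{proof}

\section{Many measurements}\label{sec:many}

Here $N$ and $L$ both tend to infinity. Put $R=L^3$, $k=\lfloor N/L^2\rfloor$ and
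\[
B_0(\psi)=|\psi_1|^2,\qquad B_1(\psi)=\max_{|I|=k}\|U_I^\dag\psi\|^2,\qquad\Theta=\max_{|I|=k}\|U_I\|,
\]
with $B_1=\Theta=0$ if $k=0$. For $k\ge1$ we have
\begin{equation}\label{eq:k}
k\ln(eNL/k)\le NL^{-2}\ln(eL^3)=o(N).
\end{equation}
Since $\Theta$ is $1$-Lipschitz, \eqref{eq:submatrix} and \eqref{eq:conc} yield
\begin{equation}\label{eq:Theta}
\E(\Theta^2-1)_+\to0 .
\end{equation}
The next proposition, proved in Appendix~\ref{app:comp}, replaces the truncated entropy by the Gaussian field. Note that $B_1$ and $X_{\varphi_R}$ depend on the same matrices.

\begin{proposition}\label{prop:comp}
Let $N,L\to\infty$, let $\mu\ge0$ be fixed and let $G$ be independent of the matrices. Then for $B=B_0$ and for $B=B_1$,
\[
\E\max_S\big(L^{-1/2}X_{\varphi_R}+\mu B\big)-\E\max_S\big(G+\mu B\big)\to0 .
\]
\end{proposition}

\begin{proof}[Proof of \eqref{eq:caseII}]
Recall that $\ell/\sqrt L\to\mu$. For the lower bound assume $U_1=\mathrm{Id}$. Then $H(p^{(\psi,1)})\le\ln2+(1-|\psi_1|^2)\ell$, so the first basis contributes at least $\ell B_0(\psi)-2$ to $X_\varphi(\psi)$. Apply the left inequality in \eqref{eq:sandwich} and Proposition~\ref{prop:comp} to the remaining $L-1$ matrices. By Theorem~\ref{th:gauss},
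\[
L^{-1/2}\,\E\max X_\varphi\ge\E\max(G+\mu B_0)-o(1)=M(\mu)-o(1).
\]

For the upper bound, note that at most $k$ pairs $(i,j)$ satisfy $Np^{(\psi,i)}_j>R$. So \eqref{eq:sandwich} with $K=1$ gives $X_\varphi\le X_{\varphi_R}+\ell B_1$. Since $B_1\le\Theta^2$, Proposition~\ref{prop:comp} and \eqref{eq:Theta} imply
\[
L^{-1/2}\,\E\max X_\varphi\le\E\max(G+\mu B_1)+o(1).
\]
If $k=0$, we conclude by Theorem~\ref{th:gauss}. Otherwise condition on the matrices and fix $\delta\in(0,1)$. Let $\mathcal V$ be the union of $\delta$-nets in the unit spheres of the ranges of all $U_I$ with $|I|=k$. By \eqref{eq:k}, $\ln|\mathcal V|=o(N)$. The norm $\|U_I^\dag\psi\|$ is at most $\Theta$ times the length of the projection of $\psi$ onto the range of $U_I$. Hence
\[
B_1(\psi)\le\max_{v\in\mathcal V}|\scalar v\psi|^2+2\delta+(\Theta^2-1)_+ .
\]
For every unit vector $v$, the variable $\max_\psi(G(\psi)+\mu|\scalar v\psi|^2)$ has the law of $\max(G+\mu B_0)$. The Gaussian version of \eqref{eq:max}, together with \eqref{eq:Theta} and Theorem~\ref{th:gauss}, gives
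\[
\E\max(G+\mu B_1)\le M(\mu)+2\mu\delta+o(1).
\]
It remains to let $\delta\to0$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Theorem~\ref{th:main} gives, to leading order and for any number of Haar random bases, the amount by which the minimal sum of entropies falls below its mean value at a basis vector. This amount is linear in $L$ up to $L\simeq\lambda_1\ln^2N$. From $L\simeq\lambda_2\ln^2N$ on, the maximum in \eqref{eq:Phi} is attained at $a=0$. In that range nothing is gained, to leading order, by keeping the state close to a basis vector.

Between the two thresholds we have only the variational formula \eqref{eq:Phi}, and it would be interesting to describe its optimizers. Our proof gives no rate for the term $o(1)$, since Appendix~\ref{app:gauss} uses a compactness argument. The results of \cite{ABBG} on relative entropies of coherence of mixed states are not treated here. It is natural to ask whether they show similar transitions as $L$ grows.

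\appendix

\section{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}

\subsection{Reduction to polynomials}

Let $G_k$, $k\ge2$, be independent centered Gaussian fields on $S$ with covariances $|\scalar\psi{\psi'}|^{2k}/N$. Let $\mathrm L_k$ be the Laguerre polynomials, and put
\[
c_k(f)=\int_0^\infty f\,\mathrm L_k\,e^{-x}dx,\qquad G_f=\sum_{k\ge2}c_k(f)G_k .
\]
Differentiating $\int_0^\infty x^s\mathrm L_ke^{-x}dx=(-1)^k\Gamma(s+1)\binom sk$ at $s=1$ gives $c_k(\varphi)=1/(k(k-1))$ for $k\ge2$. So we may take $G=G_\varphi$. For $r=\scalar\psi{\psi'}$ we have $1-|r|^{2k}\le1-(\re r)^{2k}\le k\|\psi-\psi'\|^2$. Hence \eqref{eq:dudley}, and Bessel's inequality for the functions $\mathrm L_k'/\sqrt k$ with the weight $xe^{-x}$, give
\begin{equation}\label{eq:Gf}
\E\max_S|G_f|\le C\Big(\sum_{k\ge2}kc_k(f)^2\Big)^{1/2}\le C\Big(\int_0^\infty xf'(x)^2e^{-x}dx\Big)^{1/2}.
\end{equation}

Replace $\xi$ by a partial sum $\xi_n$ of its series, and let $\ve_n=\xi'(1)-\xi_n'(1)\to0$. By \eqref{eq:Gf}, the expectation in the theorem changes by at most $C\sqrt{\ve_n}$, uniformly in $N$. If $\cE_n$ corresponds to $\xi_n$, then $\cE_n\le\cE\le\cE_n+2\sqrt{\ve_n}$. The last inequality follows by replacing $u$ with $\min(u,\ve_n^{-1/2})$ in \eqref{eq:E}. In the rest of this appendix we may therefore assume that $\xi$ is a polynomial.

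\subsection{The real model}

We use the following form of \cite[Theorem 1]{ChS17}, see also \cite{JT17}. Let $\nu(q)=\sum_{p\ge2}\gamma_p^2q^p$ be a non-zero polynomial and let $h\ge0$. If $Y$ is a centered Gaussian field on the unit sphere of $\R^n$ with covariance $\nu(x\cdot x')/n$, then
\begin{equation}\label{eq:CS}
\lim_{n\to\infty}\E\max_x\big(Y(x)+hx_1\big)=\frac12\inf_{u\in\cU_0}\Big\{h^2u(0)+\int_0^1\Big(\nu''u+\frac1u\Big)dq\Big\}.
\end{equation}
The two variables of the functional in \cite{ChS17} are $u(0)$ and $-u'$.

Let $G^\R$ be the centered Gaussian field on $S$ with covariance $\frac2N\xi(\re\scalar\psi{\psi'})$, independent of $G$. Fix $\psi_1$ with $|\psi_1|^2=a<1$ and write $\psi=(\psi_1,\sqrt{1-a}\,x)$, where $x$ is a unit vector in $\R^n$, $n=2N-2$. On this slice the covariance is $(4+o(1))\,n^{-1}\xi(a+(1-a)q)$, with $q=x\cdot x'$.

Expand in powers of $q$. The constant term does not affect the expected maximum. The linear term comes from an independent isotropic Gaussian vector whose length concentrates, so it acts as a field $h$ with $h^2=(1-a)\xi'(a)$. By \eqref{eq:CS} and \eqref{eq:Erescaled}, the expected maximum of $G^\R$ on the slice tends to $\cE(a)$. This is trivially true also for $a=1$.

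For every $\delta>0$ there is a finite family of slices, independent of $N$, whose union is $\delta$-dense in $S$. Using \eqref{eq:dudley} and \eqref{eq:max} we conclude that
\begin{equation}\label{eq:real}
\E\max_S\big(G^\R+\mu|\psi_1|^2\big)\to M(\mu).
\end{equation}

\subsection{The imaginary part of the overlap}

We compare $G$ with $G^\R$ by means of the Ghirlanda--Guerra identities \cite{GG98}. The perturbation and the counting argument below follow the proof of Talagrand's positivity principle, as presented in \cite{Pa13}. A related symmetry of matrix valued overlaps was proved in \cite{Pa18}.

Fix $\beta>0$ and a $\delta$-net $\cN\subset S$ with $|\cN|\le(3/\delta)^{2N}$. Let $\kappa_1,\kappa_2,\dots$ enumerate the monomials $(\re r)^j|r|^{2k}$, and let $\Gamma_p$ be independent centered Gaussian fields with covariances $\kappa_p(\scalar\psi{\psi'})$. For $s=N^{1/3}$, $t\in[0,1]$ and $x=(x_p)\in[0,3]^{\mathbb N}$ put
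\[
\Lambda=\ln\sum_{\psi\in\cN}\exp\Big(\beta N\big(\sqrt t\,G(\psi)+\sqrt{1-t}\,G^\R(\psi)+\mu|\psi_1|^2\big)+s\sum_p2^{-p}x_p\Gamma_p(\psi)\Big).
\]
Let $\langle\cdot\rangle$ denote the average over independent samples $\psi^1,\psi^2,\dots$ from the associated Gibbs measure, and let $r_{jk}=\scalar{\psi^j}{\psi^k}$. The expectation $\E$ is taken for fixed $x$, and $\E_x$ is the average over independent $x_p$, uniform on $[1,2]$.

By Jensen's inequality, the fields $\Gamma_p$ change $\E\Lambda$ by $O(s^2)=o(N)$. Gaussian integration by parts gives
\[
\Big|\partial_t\frac{\E\Lambda}{\beta N}\Big|=\beta\,\E\big\langle\xi(|r_{12}|)-\xi(\re r_{12})\big\rangle\le\beta\,\xi'(1)\,\E\langle|\im r_{12}|\rangle .
\]
We will show that for every fixed $t$,
\begin{equation}\label{eq:im}
\E_x\E\langle|\im r_{12}|\rangle\to0 .
\end{equation}
By bounded convergence and \eqref{eq:dudley}, the expected maxima of $G+\mu|\psi_1|^2$ and $G^\R+\mu|\psi_1|^2$ then differ by at most $C(1+\mu)\delta^{1/3}+4\beta^{-1}\ln(3/\delta)+o(1)$. Letting $\beta\to\infty$ and then $\delta\to0$, we obtain the theorem from \eqref{eq:real}.

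To prove \eqref{eq:im}, fix $p$ and let primes denote derivatives in $x_p$. Constants may now depend on $p$ and $\beta$. The function $\Lambda$ is convex in $x_p$. Gaussian concentration gives $\E|\Lambda-\E\Lambda|\le C\sqrt N$, and integration by parts gives $0\le\E\Lambda'\le6s^2$. Since $\Lambda''=s^24^{-p}\langle(\Gamma_p-\langle\Gamma_p\rangle)^2\rangle$, it follows that $\E_x\E\langle|\Gamma_p-\langle\Gamma_p\rangle|\rangle\le C$. By convexity, for $0<y\le1$ and $x_p\in[1,2]$,
\[
\E|\Lambda'-\E\Lambda'|\le\E\Lambda'(x_p+y)-\E\Lambda'(x_p-y)+C\sqrt N/y .
\]
The average over $x$ of the right-hand side is at most $12s^2y+C\sqrt N/y$. Taking $y=N^{1/4}/s$ and using $\Lambda'=s2^{-p}\langle\Gamma_p\rangle$, we get
\begin{equation}\label{eq:selfav}
s^{-1}\,\E_x\E\big\langle|\Gamma_p-\E\langle\Gamma_p\rangle|\big\rangle\le CN^{-1/12}.
\end{equation}

Suppose that \eqref{eq:im} fails. By \eqref{eq:selfav}, along a subsequence we can choose $x=x^{(N)}$ so that $\E\langle|\im r_{12}|\rangle\ge\ve>0$ and $s^{-1}\E\langle|\Gamma_p-\E\langle\Gamma_p\rangle|\rangle\to0$ for every $p$. Along a further subsequence the array $(r_{jk})$ converges in law. The limit is an exchangeable, positive semidefinite Hermitian array with unit diagonal.

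For a continuous function $f$ of $(r_{jk})_{j,k\le n}$, integrate by parts in $\E\langle f\,\Gamma_p(\psi^1)\rangle-\E\langle f\rangle\,\E\langle\Gamma_p\rangle=o(s)$. In the limit this gives
\begin{equation}\label{eq:GG}
\E f\kappa(r_{1,n+1})=\frac1n\,\E f\;\E\kappa(r_{12})+\frac1n\sum_{k=2}^n\E f\kappa(r_{1k})
\end{equation}
for $\kappa=\kappa_p$. By polynomial approximation and a monotone class argument, \eqref{eq:GG} holds for all bounded measurable $f$ and $\kappa$ with $\kappa(r)=\kappa(\bar r)$.

Let $\Omega_n$ be the event that $|\im r_{jk}|\ge\ve$ for all $j<k\le n$. Then $\p(\Omega_2)>0$. By \eqref{eq:GG} and exchangeability, for each $j\le n$,
\[
\p\big(\Omega_n,\ |\im r_{j,n+1}|<\ve\big)=\frac1n\,\p(\Omega_n)\big(1-\p(\Omega_2)\big).
\]
Thus $\p(\Omega_{n+1})\ge\p(\Omega_2)\p(\Omega_n)>0$ for all $n$. So there are arbitrarily large families of unit vectors whose pairwise inner products all satisfy $|\im r_{jk}|\ge\ve$.

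By Ramsey's theorem, for every $m$ there are then $2m$ unit vectors and a number $r$, with $|r|\le1$ and $|\im r|\ge\ve$, such that $|r_{jk}-r|\le1/m$ for all $j<k$. Let $w$ and $w'$ be the averages of the first $m$ and of the last $m$ vectors. Then
\[
|r|-\frac1m\le|\scalar w{w'}|\le\max\big(\|w\|^2,\|w'\|^2\big)\le|\re r|+\frac2m .
\]
Since $|r|-|\re r|\ge\ve^2/2$, this is impossible for $m>6/\ve^2$. The contradiction proves \eqref{eq:im} and the theorem. \qed

\section{Proof of Proposition~\ref{prop:Phi}}\label{app:Phi}

\begin{proof}[Proof of (i) and (iii)]
Constant functions $u$ give $\cE(a)\le2\sigma\sqrt{1-a}$, so
\[
\tau\cE(a)-(1-a)\le\sigma^2\tau^2-\big(\sigma\tau-\sqrt{1-a}\big)^2 .
\]
Hence $\Phi(\tau)\le\sigma^2\tau^2$. Equality holds exactly when $a=1-\sigma^2\tau^2$ is non-negative and the constant $u=\tau$ minimizes the convex functional $\cQ_a$ on $\cU_a$. The derivative of $\cQ_a$ at this constant in a direction $v$ equals
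\[
-\int_a^1\zeta(q)v'(q)\,dq,\qquad\zeta(q)=\xi'(q)-\frac{q-a}{\tau^2},\qquad\zeta(1)=0 .
\]
If $\tau^2\le\lambda_1$, then $a>0$ and $\zeta$ is non-increasing, so $\zeta\ge0$. Admissible directions have $v'\le0$, so the constant is a minimizer. If $\tau^2>\lambda_1$ and $a\ge0$, then $\zeta<0$ on some interval $(q_0,1)$, and the direction $v=-(q-q_0)_+$ decreases $\cQ_a$. This proves (i). It is the criterion for replica symmetry of \cite[Proposition 1]{ChS17}.

By \eqref{eq:Phi} the ratio $\Phi(\tau)/\tau$ is non-decreasing, so (iii) follows from (i).
\end{proof}

\begin{proof}[Proof of (ii)]
We use a certificate of the type given in \cite[Theorem 2]{ChS17}. Put
\[
u_*(q)=\sqrt{\lambda_2}\,(1-\theta q),\qquad\Xi(q)=\xi(q)+\frac{\ln(1-\theta q)+\theta q}{\lambda_2\theta^2}.
\]
Then $\Xi''=\xi''-u_*^{-2}$ and $E_*=2\int_0^1dq/u_*$. By the definitions of $\theta$ and $\lambda_2$, both $\Xi$ and $\Xi'$ vanish at $0$ and at $1$.

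We first show that $\Xi\le0$. The left-hand side of \eqref{eq:theta} exceeds $0.2250$ at $0.840$ and is below $0.2244$ at $0.841$, while the right-hand side is $0.2247\ldots$ Hence $0.840<\theta<0.841$ and $9.69<\lambda_2<9.76$. The sign of $\Xi''$ is that of $J-1$, where
\[
J(q)=\lambda_2(1-\theta q)^2\xi''(q),\qquad\xi''(q)=\sum_{n\ge1}\frac{2n+1}{n^2(n+1)}\,q^{2n}.
\]
\begin{itemize}
\item On $[0,0.59]$ both $\xi''(q)/q^2$ and $q(1-\theta q)$ increase, so $J$ increases.
\item On $[0.59,0.82]$ we have $\xi''(q)/q^2\ge\frac32+\frac5{12}q^2>1.64$ and $q(1-\theta q)>0.254$. So $J>9.69\cdot1.64\cdot0.254^2>1$.
\item The ratio $q\xi'''/\xi''$ increases, because the series has non-negative coefficients. At $q=0.96$ we have $q\xi'''=2(1+q^{-2})\ln\frac1{1-q^2}-2<8.62$, and four terms of the series give $\xi''>1.96$. So on $[0.82,0.96]$ we have $q\xi'''/\xi''<4.4<2\theta q/(1-\theta q)$, and $J$ decreases there.
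\item On $[0.96,1]$ we have $J<9.76\cdot0.194^2\cdot2.65<1$.
\end{itemize}
Thus $\{J>1\}$ is an interval $(q_1,q_2)$. On $[0,q_1]$ and on $[q_2,1]$ the function $\Xi$ is concave with a double zero at an endpoint, so it is non-positive. On $[q_1,q_2]$ it is convex, hence non-positive as well.

Since $u_*$ is affine, $\int_0^1\Xi''u_*=0$, and therefore $\cQ_0(u_*)=E_*$. Since $u_*$ decreases,
\begin{equation}\label{eq:Eupper}
\cE(a)\le\cQ_a(u_*)=E_*+\xi'(a)u_*(a)-\int_0^a\Big(\xi''u_*+\frac1{u_*}\Big)dq\le E_*-\frac a{\sqrt{\lambda_2}} .
\end{equation}
For a lower bound let $0\le a\le1/4$. Every smooth $u\in\cU_a$ satisfies
\[
\int_a^1\Xi''u=-\Xi'(a)u(a)+\Xi(a)u'(a)+\int_a^1\Xi u''\ge-\Xi'(a)u(a).
\]
The resulting inequality extends to all of $\cU_a$ by approximation with Bernstein polynomials. Let $d_a=\xi'(a)-\Xi'(a)=\int_0^au_*^{-2}$ and
\[
\varrho=u_*^{-2}+d_aa^{-1/2}\,\mathbf 1_{[a,a+\sqrt a]},
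\]
with $\varrho=u_*^{-2}$ for $a=0$. As $u$ is non-increasing,
\[
\cQ_a(u)\ge d_au(a)+\int_a^1\Big(\frac u{u_*^2}+\frac1u\Big)\ge\int_a^1\Big(\varrho u+\frac1u\Big)\ge2\int_a^1\sqrt\varrho .
\]
For $a=0$ this gives $\cE(0)=E_*$. For small $a$ we have $d_a=a/\lambda_2+O(a^2)$, and expanding the square root gives
\begin{equation}\label{eq:Elower}
\cE(a)\ge E_*-\frac{2a}{\sqrt{\lambda_2}}+d_a\sqrt{\lambda_2}-O(a^{3/2})=E_*-\frac a{\sqrt{\lambda_2}}-O(a^{3/2}).
\end{equation}
The choice $a=0$ in \eqref{eq:Phi} gives $\Phi(\tau)\ge E_*\tau-1$. By \eqref{eq:Eupper} this choice is optimal for $\tau^2\ge\lambda_2$. By \eqref{eq:Elower} it is not optimal for $\tau^2<\lambda_2$.
\end{proof}

\section{Proofs of Lemmas~\ref{le:trunc} and~\ref{le:local}}\label{app:lemmas}

For a function $f$ on $[0,\infty)$ with a locally Lipschitz derivative, let $\|f\|_*=\|f'\|_\infty+\|xf''\|_\infty$. The map $\nabla F_f$ vanishes at zero and is $4\|f\|_*$-Lipschitz.

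For any $C^1$ function $F$, the function $W\mapsto F(Wy)-F(Wy')$ of a matrix $W$ has gradient
\begin{equation}\label{eq:grad}
\big(\nabla F(Wy)-\nabla F(Wy')\big)y^\dag+\nabla F(Wy')(y-y')^\dag .
\end{equation}
Bounding it on the convex set of contractions, we see that $X_f(\psi)-X_f(\psi')$ is a centered function of the matrices with Lipschitz constant $8\sqrt L\,\|f\|_*\|\psi-\psi'\|$. By \eqref{eq:conc} and \eqref{eq:dudley},
\begin{equation}\label{eq:modulus}
\E\max_{\|\psi-\psi'\|\le\delta}|X_f(\psi)-X_f(\psi')|\le C\sqrt L\,\|f\|_*\,\delta^{1/3},\qquad\E\max_S|X_f|\le C\sqrt L\,\|f\|_* .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{le:trunc}]
We first show that if $\|f\|_*\le2$ and $\eta^2=\int_0^\infty f'(x)^2e^{-x/2}dx$, then
\begin{equation}\label{eq:block}
\E\max_S|X_f|\le C\big(\sqrt L\,\eta^{1/3}+\ln L\big).
\end{equation}
Write $f=f(0)+f_+-f_-$, where $f_\pm(x)=\int_0^x(f')_\pm$. Let $g$ be either of the functions $f_\pm$. It is non-decreasing and $0\le g(x)\le2x$. Integration by parts and the Cauchy--Schwarz inequality give $\int_0^\infty g^2e^{-x/2}dx\le16\eta^2$. Use $e^y\le1+y+y^2e^{|y|}$ and the bound $e^{2-x}$ on the density of $N|\omega_1|^2$. For $|s|\le1/4$ this yields
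\[
\ln\E e^{sg(N|\omega_1|^2)}\le s\,m_g+Cs^2\eta^2 .
\]
The vector $(|\omega_j|^2)_j$ is uniform on the simplex, so its coordinates are negatively associated \cite{JP83}. In particular, for a non-negative monotone function of each coordinate, all monotone in the same direction, the mean of the product is at most the product of the means. Hence
\[
\E e^{sNX_g(\psi)}\le e^{Cs^2NL\eta^2}\qquad(|s|\le1/4).
\]
Summing over a $\delta$-net $\cN$ and optimizing in $s$, we obtain
\[
\E\max_\cN|X_f|\le C\big(\eta\sqrt{L\ln(3/\delta)}+\ln(3/\delta)\big).
\]
Together with \eqref{eq:modulus} for $\delta=\max(\eta/3,L^{-2})\le1$, this proves \eqref{eq:block}.

The second derivative of $\varphi_R-\varphi_K$ is $x^{-1}\mathbf 1_{[K,R]}$. Split $[K,R]$ into at most $C\ln(2R)$ intervals $[t,\min(2t,R)]$ with $t=2^mK$. For each of them take the function which vanishes on $[0,t]$ and has second derivative $1/x$ on this interval and zero elsewhere. It satisfies $\|f\|_*\le2$ and $\eta^2\le2e^{-t/2}$. Summing \eqref{eq:block} gives \eqref{eq:trunc1}.

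For \eqref{eq:trunc2} use the intervals $[t,2t]$ with $t=2^{-m}/K$ and $1\le m\le\lceil\log_2L\rceil$. Now take the functions which vanish on $[2t,\infty)$. They satisfy $\|f\|_*\le2$ and $\eta^2\le2t$. What remains of $\varphi_K-\tilde\varphi_K$ is $(x\ln(x/t)-x+t)\mathbf 1_{[0,t]}$ for some $t\le1/L$. This function takes values in $[0,t]$, so it contributes at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:local}]
Let $0<t\le2$. The map $\zeta\mapsto\zeta\ln_+(K/|\zeta|^2)$ on $\C$ differs by at most $t$ from the map $\zeta\mapsto\zeta\ln_+(K/\max(|\zeta|,t)^2)$, which is $C\ln(K/t)$-Lipschitz. Applying this to the numbers $\sqrt Nz_j$, we get
\begin{equation}\label{eq:gradmod}
\|\nabla F_\chi(z)-\nabla F_\chi(z')\|\le Ct\ln(K/t)\qquad\text{whenever }\|z-z'\|\le t .
\end{equation}
For $w\in V_i$ put $\mathcal R_i(w)=F_\chi(z_i+\rho w)-F_\chi(z_i)-\rho\re\scalar{b_i}w$, and let $\mathcal R(y)=\sum_i\mathcal R_i(W_iy)$. Then
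\[
Y(y)=-\sum_iF_\chi(z_i)-\rho\re\Big\langle\sum_iW_i^\dag b_i\,\Big|\,y\Big\rangle-\mathcal R(y).
\]
The middle term has mean zero, and its maximum over $y$ is $\rho\|\sum_iW_i^\dag b_i\|$. So it suffices to bound $\E\max_y|\mathcal R(y)-\mathcal R(y_0)|$.

Let $\delta=\|y-y'\|$. By \eqref{eq:grad} and \eqref{eq:gradmod}, the function $W\mapsto\mathcal R_i(Wy)-\mathcal R_i(Wy')$ is Lipschitz on contractions, with constant at most
\[
C\rho^2\delta\ln\frac K{\rho\delta}+C\rho^2\delta\ln\frac K\rho\le C\sqrt\delta\,\rho^2\ln\frac K\rho .
\]
The mean of $\mathcal R(y)$ does not depend on $y$. By \eqref{eq:conc} we can therefore apply \eqref{eq:dudley} with $A=C\sqrt n\,\rho^2\ln(K/\rho)$, which completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:comp}}\label{app:comp}

We interpolate between smoothed maxima, as in Chatterjee \cite{Ch05}, with the covariance replaced by a random kernel coming from integration by parts. On Wiener space this method was developed by Nourdin, Peccati and Viens \cite{NPV14}.

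Replace $X_{\varphi_R}$ by $X_f$ and $G$ by $G_f$, where $f=\tilde\varphi_K$. By Lemma~\ref{le:trunc} and \eqref{eq:Gf}, the upper limit of the resulting errors tends to zero as $K\to\infty$. So we fix $K$ and let the constants depend on it. Subtracting an affine function from $f$, we may assume that
\[
\int_0^\infty fe^{-x}dx=\int_0^\infty xfe^{-x}dx=0 .
\]

\subsection{Integration by parts}

Define $w$, up to an additive constant, by $w'(x)=x^{-1}e^x\int_x^\infty f(t)e^{-t}dt$. Then $xw''+(1-x)w'=-f$. The function $w'$ is smooth near zero and is an affine function of $1/x$ for $x\ge K$. Hence $\|w\|_*$ and $\|x^2w''\|_*$ are finite. Put
\[
f_N=f+\frac{x^2w''}N=-x\Big(1-\frac xN\Big)w''-(1-x)w' .
\]
By \eqref{eq:modulus}, $\E\max|X_{f_N}-X_f|\le C\sqrt L/N$, so we may work with $X_{f_N}$.

Equip $U(N)$ with the Hilbert--Schmidt metric, and differentiate along the curves $U^\dag\mapsto e^{tA}U^\dag$ with $A$ skew-Hermitian. Let $z=U^\dag\psi$ and $x_j=N|z_j|^2$. The gradient of $F_w(z)$ is the commutator $[\mathsf a,zz^\dag]$, where $\mathsf a=\operatorname{diag}(w'(x_j))$. Similarly $\|\nabla x_j\|^2=2Nx_j(1-x_j/N)$.

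For an orthonormal basis of skew-Hermitian matrices $A$ and any matrix $T$ we have $\sum_AATA=-(\operatorname{Tr}T)\,\mathrm{Id}$. This gives $\Delta x_j=2N(1-x_j)$. Therefore $\Delta F_w(z)=-2NF_{f_N}(z)$, and in particular $m_{f_N}=0$. Consequently, for every Lipschitz function $Z$ on $U(N)^L$,
\begin{equation}\label{eq:ibp}
\E\,X_{f_N}(\psi)Z=\frac1{2N}\,\E\,\nabla X_w(\psi)\cdot\nabla Z .
\end{equation}

\subsection{The kernels}

Define
\[
\cK(\psi,\psi')=\frac1{2L}\nabla X_w(\psi)\cdot\nabla X_{f_N}(\psi'),\qquad
\cJ(\psi,\psi')=\frac12\nabla X_w(\psi)\cdot\nabla B(\psi'),\qquad
\cK_0(\psi,\psi')=N\,\E\,G_f(\psi)G_f(\psi').
\]
For real diagonal matrices $\mathsf a,\mathsf b$ and vectors $z,y$,
\begin{equation}\label{eq:comm}
\tfrac12\,[\mathsf a,zz^\dag]\cdot[\mathsf b,yy^\dag]=\re\Big(\scalar{\mathsf az}{\mathsf by}\,\overline{\scalar zy}-\scalar{\mathsf az}y\,\overline{\scalar z{\mathsf by}}\Big).
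\end{equation}

For $B=B_0$ we have $\cJ=0$. The gradient of $B_1(\psi')$ is almost everywhere that of $\|U_I^\dag\psi'\|^2$ for some $I$ with $|I|=k$. In \eqref{eq:comm} this corresponds to taking for $\mathsf b$ the projection onto the coordinates which $I$ selects from the given basis. Summing over the bases and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:J}
|\cJ(\psi,\psi')|\le2\|w'\|_\infty\|U_I^\dag\psi\|\,\|U_I^\dag\psi'\|\le C\Theta^2 .
\end{equation}

The kernel $\cK$ is the average of $L$ independent copies of \eqref{eq:comm}, with $z=U^\dag\psi$, $y=U^\dag\psi'$, $\mathsf az=\frac12\nabla F_w(z)$ and $\mathsf by=\frac12\nabla F_{f_N}(y)$. These vectors are bounded Lipschitz functions of $U$, so $\cK(\psi,\psi')$ is $CL^{-1/2}$-Lipschitz.

To find its mean, let $r=\scalar\psi{\psi'}$. Take independent standard complex Gaussian vectors $g,g''$ in $\C^N$ and put $g'=rg+\sqrt{1-|r|^2}\,g''$. Applying the Gram--Schmidt procedure to $g,g''$, we can realize $(z,y)$ so that its distance from $(g,g')/\sqrt N$ tends to zero in probability. By the law of large numbers, in probability and uniformly in $r$,
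\[
\scalar z{\mathsf by}\to r\int_0^\infty xf'(x)e^{-x}dx=0,\qquad
\scalar{\mathsf az}{\mathsf by}\to\E\,w'(|g_1|^2)f'(|g_1'|^2)\,\bar g_1g_1' .
\]
Gaussian integration by parts in $g_1$, followed by the Hille--Hardy formula for Laguerre polynomials, gives
\[
\re\Big(\bar r\,\E\,w'(|g_1|^2)f'(|g_1'|^2)\,\bar g_1g_1'\Big)=\E f(|g_1|^2)f(|g_1'|^2)=\sum_{k\ge2}c_k(f)^2|r|^{2k}=\cK_0(\psi,\psi').
\]
Thus $\E\cK-\cK_0\to0$ uniformly on $S\times S$. Fix $\delta$ and a $\delta$-net $\cN$ with $|\cN|\le(3/\delta)^{2N}$. By \eqref{eq:max},
\begin{equation}\label{eq:K}
\E\max_{\cN\times\cN}|\cK-\cK_0|\le C\sqrt{\ln(3/\delta)/L}+o(1)\to0 .
\end{equation}

\subsection{Interpolation}

Fix $\beta>0$. For $t\in[0,1]$ put
\[
Y_t=\sqrt{t/L}\,X_{f_N}+\sqrt{1-t}\,G_f+\mu B,\qquad
\Psi(t)=\frac1{\beta N}\,\E\ln\sum_{\psi\in\cN}e^{\beta NY_t(\psi)} .
\]
Let $\langle\cdot\rangle_t$ be the average over independent samples $\psi,\psi'$ from the corresponding Gibbs measure. Apply \eqref{eq:ibp} and Gaussian integration by parts to the Gibbs weights. For $0<t<1$ this gives
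\[
\Psi'(t)=\frac\beta2\,\E\big\langle\mathcal D_t(\psi,\psi)-\mathcal D_t(\psi,\psi')\big\rangle_t,\qquad
\mathcal D_t=\cK-\cK_0+\frac\mu{\sqrt{tL}}\,\cJ .
\]
The function $t^{-1/2}$ is integrable, so \eqref{eq:Theta}, \eqref{eq:J} and \eqref{eq:K} imply $\Psi(1)-\Psi(0)\to0$.

The function $B$ is $2\max(1,\Theta^2)$-Lipschitz on $S$. By \eqref{eq:dudley} and \eqref{eq:modulus}, for $t=0$ and $t=1$,
\[
\big|\Psi(t)-\E\max_SY_t\big|\le2\beta^{-1}\ln(3/\delta)+C(1+\mu)\,\delta^{1/3}.
\]
Letting $N,L\to\infty$, then $\beta\to\infty$, then $\delta\to0$ and finally $K\to\infty$ proves the proposition. \qed

\end{document}
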